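# The Learning Rate Learned from Gradient Alignment Is a Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD-GALA (Jiang, Kavis and Mokhtari, 2025) sets its learning rate by running Follow-the-Regularized-Leader on the alignment between consecutive stochastic gradients. We determine the schedule that it learns. Consider a run that converges to a nondegenerate local minimizer at which the gradient noise does not vanish. Almost surely, $\eta_t=S_t^+/(ct)+O(t^{-2/3+\epsilon})$, where $c$ is an explicit constant and $S_t$ is a centered random walk built from the noise at the minimizer. The method therefore forgets all of its hyperparameters, and it stands still for an arcsine-distributed fraction of its iterations. Its last iterate has excess loss of exact order $T^{-1/2}$ or $T^{-2/3}$, each with limiting probability one half, and the faster rate occurs when the method has stalled. We identify both limit laws. Weighting the iterates by their learning rates gives excess loss at most $T^{-1+o(1)}$ on the same run.

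## 1 Introduction

The long-run behavior of stochastic gradient descent (SGD) is well understood when the learning rate follows a prescribed schedule. Near a nondegenerate minimizer, a polynomially decaying learning rate $\eta_t$ produces an asymptotically Gaussian error of size $\sqrt{\eta_t}$. Much less is known when an online learner chooses the schedule, because the iterates and the learning rate then drive each other.

A recent method of this kind is GALA [JKM25]. After each SGD step, it evaluates a fresh stochastic gradient at a uniformly random point of the step and records its inner product with the gradient just used. The next learning rate is the sum of these alignments divided by a sum of curvature estimates. The convergence theorem in [JKM25] concerns a variant with normalization and momentum. For the basic algorithm, SGD-GALA, that paper gives a reduction to regret. This leaves three questions open.

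1. **Schedule:** The learning rate can move in both directions. What does it do in the long run?
2. **Robustness:** The method is designed to be insensitive to its initialization. Does the learned schedule forget it, and how quickly?
3. **Accuracy:** Regret controls the average squared gradient. How accurate is the point where the method ends, and which point should be returned?

**Our contributions:** We answer these questions for runs that converge to a nondegenerate local minimizer of a possibly nonconvex objective.

1. The learning rate is almost surely the positive part of an i.i.d. random walk divided by $t$, up to a lower-order error. The walk does not depend on the initial point or on any hyperparameter. This yields a Brownian scaling limit, an arcsine law for stalling, and the exact constant in the learner's logarithmic regret (Theorem 4.2).
2. The last iterate has two speeds. Its error is of order $T^{-1/4}$ when the learning rate is positive and $T^{-1/3}$ when it is zero. Both limit laws are explicit Gaussian mixtures (Theorem 4.3).
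3. Returning the most recent stalled iterate gives excess loss at most $T^{-2/3+o(1)}$. Returning the learning-rate-weighted average gives at most $T^{-1+o(1)}$, which is the optimal exponent (Corollary 4.4).
4. Under mild nondegeneracy conditions, almost every bounded run converges to a stationary point (Proposition 4.1). On standard strongly convex problems, the results above therefore need no conditioning.

### 1.1 Related work

**Online learning-guided methods.** Zhuang, Cutkosky and Orabona [ZCO19] introduced surrogate losses for learning the step size. With the smoothness constant known, they bound the expected average squared gradient by $O(\sqrt{\log T/T})$. GALA uses a local curvature estimate instead, together with the random evaluation point of [ZLJSJ20, CMO23]. Zhang, Gao, Ye and Udell [ZGYU26] prove linear rates for stochastic methods with online-learned step sizes. They require variance reduction or noise proportional to the gradient. We know of no earlier limit law for any of these methods under persistent noise.

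**Classical alignment rules.** Kesten's rule [Kes58] lowers the step size whenever consecutive gradients disagree. Its step size is asymptotically deterministic and its iterates are asymptotically normal [DJ93]. Pflug [Pfl83] used the sum of alignments as a test of stationarity.

The work closest to ours is that of Pesme, Dieuleveut and Flammarion [PDF20]. For quadratics with additive noise and a *fixed* step size $\eta$, they show that Pflug's statistic is dominated by a random-walk-like noise term over $\eta^{-\alpha}$ steps, for $\alpha<2$. The idea that an alignment sum is mostly noise is theirs. SGD-GALA operates at the excluded scale $t\asymp\eta^{-2}$, where the drift is not small enough to discard. It also feeds the statistic back into the step size.

**Asymptotics of adaptive methods.** Limit theorems for adaptively preconditioned SGD, such as [LP23, AH26], prescribe the decay of the step size and obtain Gaussian limits. The high-dimensional analysis of [CSG+24] gives deterministic learning rate curves. Here the rescaled learning rate remains random in the limit and vanishes on whole intervals.

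## 2 Preliminaries

We minimize $F(x)=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]$ over $\mathbb R^d$.

**Assumption 2.1.** Each $f(\cdot;\xi)$ is twice differentiable. On every ball, $|f|$, $\|\nabla f\|$, $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$ are bounded uniformly in $\xi$.

This holds for mini-batch sampling from any finite sum of $C^3$ functions.

### 2.1 Background: SGD-GALA

We restate Algorithm 1 of [JKM25]. Its inputs are $x_0$, $\eta_0\ge0$, $\eta^{\max}>0$ and $\delta>0$. At step $t$ it draws $\xi_t,\xi_t'\sim\mathcal D$ and $\lambda_t\sim\mathrm{Uniform}[0,1]$ independently, and computes

$$g_t=\nabla f(x_t;\xi_t),\qquad x_{t+1}=x_t-\eta_tg_t,\qquad w_t=x_t-\lambda_t\eta_tg_t,$$

$$a_t=\langle\nabla f(w_t;\xi_t'),g_t\rangle,\qquad c_t=\frac{\|\nabla f(w_t;\xi'_t)-\nabla f(x_t;\xi'_t)\|}{\|w_t-x_t\|}\,\|g_t\|^2 .$$

Follow-the-Regularized-Leader on the losses $\ell_t(\eta)=-\eta a_t+c_t\eta^2/2$ gives, for $t\ge1$,

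$$\eta_t=\mathrm{clip}_{[0,\eta^{\max}]}(u_t),\qquad u_t=\frac{N_t}{D_t},\qquad N_t=\sum_{s<t}a_s,\qquad D_t=\delta+\sum_{s<t}c_s. \tag{1}$$

The regret is $\mathrm{Reg}_T=\max_{\eta\in[0,\eta^{\max}]}\sum_{t<T}(\ell_t(\eta_t)-\ell_t(\eta))$.

We call step $t$ a *stall* if $\eta_t=0$. At a stall $w_t=x_t$, and [JKM25] leaves $c_t$ undefined. We use the continuous extension

$$c_t=\Big\|\int_0^1\nabla^2f(x_t-\theta\lambda_t\eta_tg_t;\xi_t')\,g_t\,d\theta\Big\|\,\|g_t\|, \tag{2}$$

which agrees with the definition above whenever $w_t\ne x_t$.

### 2.2 The noise at a minimizer

**Assumption 2.2.** The point $x^*$ satisfies $\nabla F(x^*)=0$, $H:=\nabla^2F(x^*)\succ0$ and $\Sigma:=\mathrm{Cov}(\nabla f(x^*;\xi))\neq0$. The event $\Omega^*=\{x_t\to x^*\}$ has positive probability.

Both assumptions are in force unless stated otherwise, and $\mathbb P^*=\mathbb P(\cdot\mid\Omega^*)$. Put $\zeta_t=\nabla f(x^*;\xi_t)$ and $\zeta'_t=\nabla f(x^*;\xi'_t)$, and define

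$$Y_t=\langle\zeta_t,\zeta_t'\rangle,\qquad S_t=\sum_{s<t}Y_s,$$

$$v=\sqrt{\operatorname{tr}(\Sigma^2)},\qquad c=\mathbb E\big[\|\nabla^2f(x^*;\xi_0')\zeta_0\|\,\|\zeta_0\|\big],\qquad\kappa=v/c .$$

The $Y_t$ are i.i.d., bounded and centered, with variance $v^2$. Jensen's inequality gives $c\ge\mathbb E[\|H\zeta_0\|\|\zeta_0\|]>0$.

We write $\mathbb E_t$ for expectation given the samples drawn before step $t$. Quantities determined by those samples are called *predictable*. The notation $U_t=\tilde O(V_t)$ means that, almost surely on $\Omega^*$, $U_t=O(t^\epsilon V_t)$ for every $\epsilon>0$. The symbol $\Rightarrow$ denotes convergence in law.

## 3 The alignment sum as a random walk

Let $\alpha_t=\mathbb E_t[a_t]$. Since $w_t$ is uniform on the step, the fundamental theorem of calculus gives the first identity below, as in [JKM25]. The second holds along bounded runs, by smoothness and the independence of $\xi_t$ and $\xi'_t$:

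$$\eta_t\alpha_t=\mathbb E_t[F(x_t)-F(x_{t+1})],\qquad\alpha_t=\|\nabla F(x_t)\|^2+O(\eta_t). \tag{3}$$

Near $x^*$ we have $a_t\approx Y_t$. This suggests that $N_t\approx S_t$ and that $\eta_t$ has size $t^{-1/2}$. Two difficulties stand in the way.

The first is that $\alpha_t$ then also has size $t^{-1/2}$, so its sum could be as large as $S_t$. By (3), that sum would telescope if the learning rate were constant. But $\eta_t$ is rough and repeatedly hits zero, so we cannot divide by it. We need to know how far the error follows the learning rate downward.

**Lemma 3.1.** *We have $\eta_t=\tilde O(t^{-1/2})$ and $\|x_t-x^*\|^2=\tilde O(\eta_t+t^{-2/3})$. Moreover, $\Gamma_t:=\sum_{s<t}\eta_s=t^{1/2+o(1)}$ almost surely on $\Omega^*$.*

With this bound, we can divide by $(u_t^2+t^{-4/3})^{1/2}$ instead of $\eta_t$ and keep most of the cancellation.

**Lemma 3.2.** *There is a predictable sequence $b_t=\tilde O(t^{-2/3})$ such that*

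$$N_t=S_t+\sum_{s<t}b_s+\tilde O(t^{1/4}).$$

*Moreover, $D_t=ct+\tilde O(t^{3/4})$.*

*Remark 3.1.* The exponent $2/3$ has a heuristic explanation, parallel to the freeze-out argument for slow quenches in physics [Zur85]. At $n$ steps before a zero of the walk, the learning rate is about $\sqrt n/t$. The iterate can still relax only if $n\cdot\sqrt n/t\gtrsim1$. It therefore freezes when $n\approx t^{2/3}$, $N\approx t^{1/3}$ and $\eta\approx t^{-2/3}$.

The second difficulty is that the remaining drift $\sum b_s$ can have size $t^{1/3}$. This is exactly the scale at which the iterate freezes. However, $b_t$ is square summable, so an equivalent change of measure removes it.

**Lemma 3.3.** *On an extension of the probability space, there are a probability measure $\mathbb Q$ equivalent to $\mathbb P$ and independent standard $\mathbb Q$-Brownian motions $B$ in $\mathbb R$ and $W$ in $\mathbb R^d$ such that*

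$$N_t=vB_t+\tilde O(t^{1/4}),\qquad\sum_{s<t}\zeta_s=\Sigma^{1/2}W_t+\tilde O(t^{1/5}).$$

*Consequently $\eta_{\lfloor t\rfloor}=\hat\eta_t+\tilde O(t^{-3/4})$ for real $t\ge1$, where $\hat\eta_t:=\kappa B_t^+/t$.*

The three lemmas are proved in Appendices B–D.

*Remark 3.2.* The cancellation comes from GALA's random evaluation point. At a constant learning rate, (3) says that the stationary mean of $a_t$ is exactly zero. This is a fluctuation–dissipation relation in the sense of [Yai19]. For Pflug's statistic, which evaluates at the end of the step, the stationary mean is $-\frac\eta2\operatorname{tr}(H\Sigma)$ to first order [PDF20].

## 4 Convergence analysis

We first give conditions under which the iterates converge. This result uses only Assumption 2.1 and is proved in Appendix E.

**Proposition 4.1.** *Suppose that $\mathbb P(\nabla^2f(x;\xi_0')\nabla f(x;\xi_0)\ne0)>0$ for every $x$. Almost surely on the event that $(x_t)$ is bounded,*

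$$\frac1T\sum_{t<T}\|\nabla F(x_t)\|^2=O\big(\sqrt{\log T/T}\big).$$

*If the stationary points of $F$ are isolated, then almost surely on that event $x_t$ converges to one of them.*

The iterates are bounded in each of the following cases, because $\|x_{t+1}\|\le(1-\omega\eta_t)\|x_t\|+C\eta_t$ for $t\ge1$:

- $f$ is a uniformly Lipschitz loss plus weight decay $\frac\omega2\|x\|^2$, and $\eta^{\max}\le1/\omega$;
- every $f(\cdot;\xi)$ is $\omega$-strongly convex and $L$-smooth, and $\eta^{\max}\le1/L$.

If in addition $F$ is strongly convex and $\Sigma\neq0$, the hypotheses of the proposition hold and $\mathbb P(\Omega^*)=1$. Regularized logistic regression and ridge regression on finite data are examples.

Our first main result identifies the schedule. The proof is in Appendix F.

**Theorem 4.2.** *The following hold for all $x_0,\eta_0,\eta^{\max},\delta$ for which $\mathbb P(\Omega^*)>0$.*

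*(i) The learning rate satisfies*

$$\eta_t=\frac{S_t^+}{ct}+\tilde O(t^{-2/3}).$$

*(ii) Under $\mathbb P^*$, $(\sqrt T\,\eta_{\lfloor Ts\rfloor})_{s>0}\Rightarrow(\kappa B_s^+/s)_{s>0}$ locally uniformly, where $B$ is a standard Brownian motion. For $\theta\in(0,1)$,*

$$\mathbb P^*\big(\#\{t<T:\eta_t=0\}\le\theta T\big)\to\tfrac2\pi\arcsin\sqrt\theta,$$

$$\mathbb P^*\big(\eta_t=0\text{ for all }t\in[\theta T,T]\big)\to\tfrac1\pi\arcsin\sqrt\theta .$$

*(iii) Almost surely on $\Omega^*$, $\ \mathrm{Reg}_T/\log T\to\operatorname{tr}(\Sigma^2)/(4c)$.*

Part (i) is a pathwise form of robustness. Take two runs that use the same samples and converge to $x^*$. Whatever their inputs, their learning rates agree up to $\tilde O(t^{-2/3})$, while each fluctuates on the scale $t^{-1/2}$. Part (ii) shows that stalls are long. With probability about $0.10$, a long run does not move at all during its last $90\%$ of iterations.

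We turn to the iterates. Let $\hat x_T$ be the iterate at the last stall in $[0,T]$, or $x_0$ if there is none. In particular, $\hat x_T=x_T$ when $\eta_T=0$.

To describe the limits, let $B,\beta$ be standard Brownian motions and $Z,Z'$ standard Gaussian vectors in $\mathbb R^d$, all independent. Let $\tau$ be the last zero of $B$ in $[0,1]$, and set

$$\Lambda=\int_0^\infty e^{-Hy}\Sigma e^{-Hy}\,dy,\qquad\mathcal C=\int_0^\infty(\beta_y^+)^2\,e^{-H\int_0^y\beta^+}\,\Sigma\,e^{-H\int_0^y\beta^+}\,dy .$$

**Theorem 4.3.** *The random matrix $\mathcal C$ is almost surely finite and nonzero. Under $\mathbb P^*$,*

$$\Big(\frac{N_T}{v\sqrt T},\ T^{1/4}(x_T-x^*),\ T^{1/3}(\hat x_T-x^*)\Big)\Rightarrow\Big(B_1,\ \sqrt{\kappa B_1^+}\,\Lambda^{1/2}Z,\ \big(\tfrac\kappa\tau\big)^{1/3}\mathcal C^{1/2}Z'\Big).$$

*In an orthonormal eigenbasis of $H$ with eigenvalues $\mu_1,\dots,\mu_d$,*

$$\mathbb E[\mathcal C_{ij}]=\frac{\mathrm{Ai}(0)}{2^{1/3}|\mathrm{Ai}'(0)|}\cdot\frac{\Sigma_{ij}}{(\mu_i+\mu_j)^{4/3}},$$

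*where $\mathrm{Ai}$ is the Airy function.*

The proof is in Appendix G. Since $\eta_T=0$ exactly when $N_T\le0$, the run ends in a stall with limiting probability $1/2$. Given a stall, $T^{2/3}(F(x_T)-F(x^*))$ has a limit law on $(0,\infty)$. Given no stall, $T^{1/2}(F(x_T)-F(x^*))$ has one. The descent of the walk to zero acts as a learning rate cooldown, and the stall preserves its result.

The choice of output can thus change the exponent. The next result is proved in Appendix H.

**Corollary 4.4.** *Let $\bar x_T=\Gamma_T^{-1}\sum_{t<T}\eta_tx_t$. Then*

$$F(\hat x_T)-F(x^*)=\tilde O(T^{-2/3}),\qquad F(\bar x_T)-F(x^*)=\tilde O(T^{-1}).$$

*Remark 4.1.* Weighting by the learning rate is classical [NJLS09], and here the choice of weights matters. With limiting probability $1/4$, the method is stalled throughout $[T/2,T]$. On that event the usual suffix average equals $\hat x_T$, and its excess loss has exact order $T^{-2/3}$.

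*Remark 4.2.* The experiments in [JKM25] use a heuristic in which both factors of the alignment come from one mini-batch. Its mean alignment at $x^*$ is $\operatorname{tr}\Sigma>0$. Our theorems concern Algorithm 1 and do not describe that heuristic.

## 5 Conclusion

Near a noisy minimizer, SGD-GALA learns the schedule $\kappa B_t^+/t$. Its $t^{-1/2}$ scale comes from the central limit theorem for the alignment noise, since the signal cancels to leading order. The resulting stalls take up a random fraction of the run, and the iterate is polynomially more accurate during them.

Our results are asymptotic. They assume locally bounded noise and use the extension (2) at stalls. A different convention at stalls would change the denominator in (1) and require a separate analysis. Finite-time bounds and manifolds of minimizers are natural next cases.

# Appendix

When working on $\Omega^*$, we translate so that $x^*=0$ and $F(x^*)=0$, and let $\mu$ be the smallest eigenvalue of $H$. We write $F_t=F(x_t)$, $e_t=g_t-\nabla F(x_t)$ and $\Delta U_t=U_{t+1}-U_t$.

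Constants $C$ may depend on the run, but not on time. Our bounds on one-step quantities hold for every value of the fresh sample $(\xi_t,\xi'_t,\lambda_t)$. They therefore also bound conditional expectations and conditional essential suprema.

## A Auxiliary results

**Lemma A.1.** *For each $T$, let $(m_r)_{r<T}$ be martingale differences in a fixed Euclidean space, with $\|m_r\|\le\sigma_r$ for predictable $\sigma_r$. Almost surely, for all large $T$ and all $s<t\le T$ with $U:=\sum_{r=s}^{t-1}\sigma_r^2\le T^2$,*

$$\Big\|\sum_{r=s}^{t-1}m_r\Big\|\le C\sqrt{(U+T^{-4})\log T}.$$

*Proof.* Fix a coordinate, a sign, $s$, $t$ and $\theta>0$. Hoeffding's lemma gives $\mathbb E\exp(\theta\sum m_r-\theta^2U/2)\le1$. Hence $\sum m_r\le\theta U/2+5\theta^{-1}\log T$, except with probability $T^{-5}$.

Take a union bound over these choices, with $\theta=2^j\sqrt{\log T}$ and $T^{-2}\le2^j\le T^2$. The failure probabilities are summable in $T$. Apply Borel–Cantelli, and choose $2^j$ within a factor two of $(U+T^{-4})^{-1/2}$. ∎

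We use the strong approximation theorem [Zai98] in the following form. On an extension of the probability space, the partial sums of i.i.d. bounded centered vectors are almost surely within $O(\log t)$ of a Brownian motion with the same covariance.

**Lemma A.2.** *Let $B$ be a standard Brownian motion and $\epsilon\in(0,1/10)$. Almost surely, for all large $T$:*

*(a) $|B_t-B_s|\le C\sqrt{(1+|t-s|)\log T}$ for all $s,t\le T$;*

*(b) $[0,T]$ contains an interval of length $T^{1-3\epsilon}$ on which $B\ge T^{1/2-\epsilon}$.*

*Proof.* Part (a) follows from Gaussian tails, the maximal inequality on unit intervals and a union bound.

For (b), the reflection principle gives $\mathbb P(\max_{[0,n]}B\le n^{1/2-\epsilon/2})\le n^{-\epsilon/2}$, which is summable over dyadic $n$. Choose a dyadic $n\in(T/4,T/2]$ and start the interval where this maximum is attained. By (a), the oscillation of $B$ on the interval is $o(T^{1/2-\epsilon})$. ∎

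Write $\mathbb E_t[c_t]=\bar c(x_t,\eta_t)$. By (2), $\bar c(x,\eta)=\int_0^1\varphi(x,\lambda\eta)\,d\lambda$ for a continuous function $\varphi\ge0$. Thus $\bar c$ is continuous, and $\bar c(x,0)>0$ implies $\bar c(x,\eta)>0$ for all $\eta\ge0$.

Let $\mathcal B$ be the event that $(x_t)$ is bounded and $\liminf_t\mathbb E_t[c_t]>0$. Since $\bar c(x^*,0)=c>0$, we have $\Omega^*\subseteq\mathcal B$.

**Lemma A.3.** *Under Assumption 2.1 alone, almost surely on $\mathcal B$,*

$$D_t\asymp t,\qquad\eta_t=O\big(\sqrt{\log t/t}\big),\qquad\sum_{s<t}\|\nabla F(x_s)\|^2=O\big(\sqrt{t\log t}\big).$$

*Proof.* On $\mathcal B$ the sequences $a_t$ and $c_t$ are bounded. Lemma A.1 applied to $c_t-\mathbb E_t[c_t]$ gives $D_t\asymp t$. So $u_t$ is bounded, and

$$\Delta u_t=\frac{a_t-c_tu_t}{D_{t+1}}=O(1/t). \tag{4}$$

Let $\Phi_t=\max_{\eta\in[0,\eta^{\max}]}(\eta N_t-D_t\eta^2/2)$. For $t\ge1$ the maximizer is $\eta_t$. Strong concavity and comparison with $\eta=0$ give $\Phi_t\ge D_t\eta_t^2/2$. By (4),

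$$\Delta\Phi_t\le-\ell_t(\eta_{t+1})\le-\ell_t(\eta_t)+C/t .$$

By (3), the variables $m_t=\Delta F_t+\eta_ta_t-\frac12(c_t-\mathbb E_t[c_t])\eta_t^2$ are martingale differences. They satisfy $|m_t|\le C\eta_t$ and

$$\ell_t(\eta_t)=\Delta F_t-m_t+\tfrac12\mathbb E_t[c_t]\,\eta_t^2. \tag{5}$$

Sum over time and apply Lemma A.1. With $U=\sum_{s<t}\eta_s^2$, we obtain

$$\Phi_t\le C\log t+C\sqrt{(1+U)\log t}-U/C=O(\log t).$$

This proves the bound on $\eta_t$. In particular $\eta_t=u_t^+$ for all large $t$, and $N_t\le C\sqrt{t\log t}$. Finally, (3) and Lemma A.1 give

$$\sum_{s<t}\|\nabla F(x_s)\|^2\le\sum_{s<t}\alpha_s+C\Gamma_t\le N_t+C\sqrt{t\log t}.\qquad∎$$

## B Proof of Lemma 3.1

Lemma A.3 gives the upper bounds on $\eta_t$ and $\Gamma_t$. We prove the rest in three steps.

**Step 1: Lower bound on $\Gamma_t$.** Since $H\succ0$ and $x_t\to0$, Lemma A.3 gives $\sum_{s<t}\|x_s\|^2=\tilde O(\sqrt t)$. Smoothness gives

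$$|a_t-Y_t|\le C(\|x_t\|+\eta_t). \tag{6}$$

Apply Lemma A.1 to $a_t-\alpha_t-Y_t$, and use $\alpha_t\ge-C\eta_t$. This yields

$$N_t\ge S_t-C\Gamma_t-\tilde O(t^{1/4}).$$

Fix $\epsilon\in(0,1/10)$ and suppose that $\Gamma_T\le T^{1/2-5\epsilon}$ for a large $T$. By strong approximation and Lemma A.2(b), $N_t\ge T^{1/2-\epsilon}/C$ on a subinterval of $[0,T]$ of length $T^{1-3\epsilon}$. There $\eta_t\ge T^{-1/2-\epsilon}/C$. So $\Gamma_T\ge T^{1/2-4\epsilon}/C$, a contradiction. Hence $\Gamma_t=t^{1/2+o(1)}$.

**Step 2: Recent learning rates control the error.** For large $t$, let $s$ be the largest index with $\Gamma_t-\Gamma_s\ge\log^2t$. Then $\Gamma_t-\Gamma_s\le2\log^2t$, and Step 1 implies $s=t^{1-o(1)}$.

Write $\nabla F(x_r)=H_rx_r$ with $H_r=\int_0^1\nabla^2F(\theta x_r)\,d\theta$, so that $H_r\to H$. For $s\le r\le t$, set

$$\Pi_r=(I-\eta_{t-1}H_{t-1})\cdots(I-\eta_rH_r),\qquad j_r=\sum_{q=r}^{t-1}\eta_qe_q .$$

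Then $\|\Pi_r\|\le e^{-\mu(\Gamma_t-\Gamma_r)/2}$. Unrolling the recursion and summing by parts gives the pathwise identity

$$x_t=\Pi_s(x_s-j_s)-\sum_{r=s}^{t-1}\eta_r\Pi_{r+1}H_r\,j_r .$$

Here $\|\Pi_s\|\le t^{-2}$ and $\sum_r\eta_r\|\Pi_{r+1}\|\le C$. Bounding the $j_r$ by Lemma A.1, we get

$$\|x_t\|^2=\tilde O\Big(\max_{s\le r<t}\eta_r+t^{-4}\Big). \tag{7}$$

In particular $\|x_t\|^2=\tilde O(t^{-1/2})$, so $\alpha_t=\tilde O(t^{-1/2})$ by (3). Now $\sum_{i=q}^{r-1}(i+1)^{-1/2}\le2\sqrt{r-q}$. Together with Lemma A.1, this shows that for every $\epsilon>0$ and all large $t$,

$$|N_r-N_q|\le t^\epsilon\sqrt{r-q}\qquad(q<r\le t). \tag{8}$$

**Step 3: Bounding the maximum in (7).** Suppose that $r\in[s,t)$ and $N_r>2N_t^+$. Let $r'\le t$ be the first index after $r$ with $N_{r'}<N_r/2$. By (8), $r'-r\ge t^{-2\epsilon}N_r^2/4$. On $[r,r')$ the learning rate is at least $N_r/(Ct)$. Hence

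$$2\log^2t\ge\Gamma_{r'}-\Gamma_r\ge N_r^3/(Ct^{1+2\epsilon}).$$

It follows that $\max_{s\le r<t}N_r\le2N_t^++\tilde O(t^{1/3})$. Since $D_r=t^{1-o(1)}$ on this range, $\max_{s\le r<t}\eta_r=\tilde O(\eta_t+t^{-2/3})$. Substituting into (7) completes the proof. ∎

## C Proof of Lemma 3.2

We add a corrector to $N_t$, as in the perturbed test function method [KY03]. For $t\ge1$, define

$$\psi(u,t)=(u^2+t^{-4/3})^{-1/2},\qquad\psi_t=\psi(u_t,t),\qquad V_t=F_t\psi_t,\qquad b_t=\mathbb E_t[a_t+\Delta V_t].$$

Put $b_0=0$ and $\rho_t=\eta_t+t^{-2/3}$. We have $\rho_t\psi_t\le2$ and $1/C\le\psi_t\le t^{2/3}$. By Lemma 3.1, (3) and smoothness,

$$F_t=\tilde O(\rho_t),\qquad\alpha_t=\tilde O(\rho_t),\qquad|\Delta F_t|\le C(\eta_t\|x_t\|+\eta_t^2)=\tilde O(\rho_t^{3/2}). \tag{9}$$

**Step 1: Increments of $\psi_t$.** Differentiation gives $|\partial_u\psi|\le\psi^2$, $|\partial_u^2\psi|\le2\psi^3$ and $|\partial_t\psi|\le\psi/t$. By (4), $\Delta u_t=o(t^{-2/3})$. So $\psi$ changes by at most a bounded factor between $(u_t,t)$ and $(u_{t+1},t+1)$. Taylor's formula yields

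$$\Delta\psi_t=\partial_u\psi(u_t,t)\,\Delta u_t+O\Big(\frac{\psi_t^3}{t^2}+\frac{\psi_t}t\Big),\qquad\Delta\psi_t=O\Big(\frac{\psi_t^2}t\Big).$$

By (4), (9) and $|u_t|\le1/\psi_t$,

$$\mathbb E_t[\Delta u_t]=\frac{\alpha_t-u_t\mathbb E_t[c_t]}{D_t}+O(t^{-2})=\tilde O\Big(\frac1{t\psi_t}\Big).$$

Therefore $\mathbb E_t[\Delta\psi_t]=\tilde O(\psi_t/t+\psi_t^3/t^2)$.

**Step 2: The drift.** Expand $\Delta V_t=\psi_t\Delta F_t+F_t\Delta\psi_t+\Delta F_t\Delta\psi_t$. The first identity in (3) gives

$$b_t=\alpha_t(1-\eta_t\psi_t)+F_t\,\mathbb E_t[\Delta\psi_t]+\mathbb E_t[\Delta F_t\Delta\psi_t].$$

Each term is $\tilde O(t^{-2/3})$:

- If $\eta_t=0$, the first term is $\tilde O(\rho_t)$ with $\rho_t=t^{-2/3}$. Otherwise $\eta_t=u_t$ for large $t$, so $0\le1-\eta_t\psi_t\le t^{-2/3}\psi_t$. The term is then $\tilde O(t^{-2/3}\rho_t\psi_t)$.
- The second term is $\tilde O(1/t+\psi_t^2/t^2)$, and $\psi_t^2\le t^{4/3}$.
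- The third term is $\tilde O(\rho_t^{3/2}\psi_t^2/t)=\tilde O(\psi_t^{1/2}/t)$, and $\psi_t^{1/2}\le t^{1/3}$.

**Step 3: The remaining martingale.** The variables $m_t=a_t+\Delta V_t-b_t-Y_t$ are martingale differences. By (9) and Step 1,

$$\Delta V_t=\tilde O(\rho_t^{1/2}+\psi_t/t)=\tilde O(t^{-1/4}).$$

With (6), this gives $m_t=\tilde O(t^{-1/4})$. Lemma A.1 then gives $\sum_{1\le s<t}m_s=\tilde O(t^{1/4})$. Since $V_t=\tilde O(1)$, the expansion of $N_t$ follows.

Finally, by (2), $c_t$ differs from $\|\nabla^2f(0;\xi'_t)\zeta_t\|\|\zeta_t\|$ by at most $C(\|x_t\|+\eta_t)=\tilde O(t^{-1/4})$. The latter variables are i.i.d. and bounded, with mean $c$. Hence $D_t=ct+\tilde O(t^{3/4})$. ∎

## D Proof of Lemma 3.3

**Step 1: Change of measure.** Let $\theta_t=\frac12(t+1)^{-3/5}$, and let $\bar Y$ be a deterministic bound on $|Y_t|$. Set

$$\bar b_t=b_t\,\mathbf 1\{|b_t|\bar Y\le v^2\theta_t\},\qquad p_t=1-\bar b_tY_t/v^2 .$$

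By Lemma 3.2, almost surely on $\Omega^*$, $\bar b_t=b_t$ for all large $t$.

We have $\mathbb E_t[p_t]=1$, $|p_t-1|\le\theta_t$ and $\sum\theta_t^2<\infty$. So $\prod_{s<t}p_s$ is a martingale bounded in $L^2$. Its limit is almost surely positive, because $\sum(p_t-1)$ and $\sum(p_t-1)^2$ both converge. Let $\mathbb Q$ have this limit as its density. Then $\mathbb Q$ is equivalent to $\mathbb P$.

Since $\zeta_t'$ is centered and independent of $\zeta_t$, we have $\mathbb E[Y_t\zeta_t]=0$. Consequently

$$\mathbb E^{\mathbb Q}_t[Y_t]=-\bar b_t,\qquad\mathbb E_t^{\mathbb Q}[\zeta_t]=0. \tag{10}$$

All extensions below adjoin independent uniform variables and keep the same density $d\mathbb Q/d\mathbb P$.

**Step 2: Restoring independence.** Let $\nu$ be the $\mathbb P$-law of $(Y_t,\zeta_t)$. Under $\mathbb Q$, the law of this vector given the past is $p_t\nu$, where $p_t$ is viewed as a function of the first coordinate.

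Toss an independent coin. With probability $1/(1+\theta_t)$, set $(\tilde Y_t,\tilde\zeta_t)=(Y_t,\zeta_t)$. Otherwise, draw $(\tilde Y_t,\tilde\zeta_t)$ from the probability measure $\theta_t^{-1}(1+\theta_t-p_t)\nu$. Given the enlarged past, the new vector has law $\nu$. So these vectors are i.i.d. under $\mathbb Q$.

By (10), the vectors $(Y_t+\bar b_t-\tilde Y_t,\ \zeta_t-\tilde\zeta_t)$ are $\mathbb Q$-martingale differences. Their second moments are $O(t^{-3/5})$. Martingale convergence and Kronecker's lemma show that their partial sums are almost surely $o(t^{1/5+\epsilon})$ for every $\epsilon>0$. With Lemma 3.2, we obtain

$$N_t=\sum_{s<t}\tilde Y_s+\tilde O(t^{1/4}),\qquad\sum_{s<t}\zeta_s=\sum_{s<t}\tilde\zeta_s+\tilde O(t^{1/5}).$$

The covariance of $\nu$ is $\operatorname{diag}(v^2,\Sigma)$. Strong approximation under $\mathbb Q$ now provides the independent processes $B$ and $W$. The estimate for $\eta_{\lfloor t\rfloor}$ follows from $D_t=ct+\tilde O(t^{3/4})$ and Lemma A.2(a). ∎

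The following observation carries limit laws from $\mathbb Q$ back to $\mathbb P^*$.

**Lemma D.1.** *Let $\mathcal T_T=\sigma(B_r,W_r:r\ge\sqrt T)$. Suppose that $G_T\Rightarrow G$ under $\mathbb Q$, and that $G_T$ is $\mathcal T_T$-measurable up to an error tending to zero in $\mathbb Q$-probability. Then $G_T\Rightarrow G$ under $\mathbb P^*$.*

*Proof.* Since $\mathbb P^*\ll\mathbb Q$, the error also tends to zero in $\mathbb P^*$-probability. The tail $\sigma$-field of Brownian motion is trivial. Reverse martingale convergence therefore gives $\mathbb E^{\mathbb Q}[d\mathbb P^*/d\mathbb Q\mid\mathcal T_T]\to1$ in $L^1$. Thus the total variation distance between the two measures on $\mathcal T_T$ tends to zero. ∎

## E Proof of Proposition 4.1

The hypothesis gives $\bar c(x,0)>0$ for every $x$. So $\bar c$ is positive everywhere, and by compactness every bounded run belongs to $\mathcal B$. Lemma A.3 gives the rate.

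If $\sum\eta_t<\infty$, then $x_t$ converges, and the rate shows that its limit is stationary.

If $\sum\eta_t=\infty$, we use the following deterministic result [Ben99, Proposition 4.1, Theorem 5.7 and Proposition 6.4]. Let $x_{t+1}=x_t-\eta_t(\nabla F(x_t)+e_t)$ be bounded, with $\eta_t\to0$ and $\sum\eta_t=\infty$. Suppose that for every $K$,

$$\lim_{s\to\infty}\ \sup_{t>s:\ \Gamma_t-\Gamma_s\le K}\Big\|\sum_{r=s}^{t-1}\eta_re_r\Big\|=0 .$$

If the set of critical values of $F$ has empty interior, then the limit set of $(x_t)$ is a connected set of stationary points.

To check the noise condition, split the sum along the blocks $[2^i,2^{i+1})$. By Lemmas A.1 and A.3, block $i$ contributes at most $C_K2^{-i/5}$ for large $i$, and these bounds are summable. Isolated stationary points are countable, so the result applies. A connected set of them is a single point. ∎

## F Proof of Theorem 4.2

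(i) Lemma 3.2 gives $N_t=S_t+\tilde O(t^{1/3})$ and $D_t=ct+\tilde O(t^{3/4})$. Also $S_t=\tilde O(\sqrt t)$, and $\eta_t=N_t^+/D_t$ for large $t$. The claim follows.

(ii) Lemmas 3.3 and D.1 give $(N_{\lfloor Ts\rfloor}/(v\sqrt T))_{s\ge0}\Rightarrow B$ under $\mathbb P^*$. This proves the scaling limit. For $t\ge1$, step $t$ is a stall exactly when $N_t\le0$. The functionals $\int_0^1\mathbf 1\{B_s\le0\}\,ds$ and $\mathbf 1\{\max_{[\theta,1]}B\le0\}$ are continuous at almost every Brownian path. Lévy's arcsine laws for the occupation time and the last zero [RY99] give the two probabilities.

(iii) We have $\mathrm{Reg}_T=\Phi_T+\sum_{t<T}\ell_t(\eta_t)+O(1)$. By (i) and the law of the iterated logarithm, $\Phi_T=D_T\eta_T^2/2=O(\log\log T)$.

Lemma 3.3 and the ergodic theorem for the stationary Ornstein–Uhlenbeck process $e^{-y/2}B_{e^y}$ give

$$\sum_{t<T}\eta_t^2=\kappa^2\int_1^T\frac{(B_t^+)^2}{t^2}\,dt+O(1)\sim\frac{\kappa^2}2\log T .$$

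Now sum (5). The strong law for martingales gives $\sum_{t<T}m_t=o(\sum_{t<T}\eta_t^2)$, and $\mathbb E_t[c_t]\to c$. Hence $\mathrm{Reg}_T\sim\frac{c\kappa^2}4\log T=\frac{v^2}{4c}\log T$. ∎

## G Proof of Theorem 4.3

By Lemma A.2, almost surely $|\beta_y|\le y\le\int_0^y\beta^+$ for all large $y$. So $\mathcal C$ is finite. It is nonzero because $\Sigma\ne0$.

We work under $\mathbb Q$, and read statements about the algorithm on $\Omega^*$. "With high probability" means outside an event whose probability tends to zero as $T\to\infty$. Define

$$A(s,t)=\int_s^t\hat\eta_r\,dr,\qquad X(s,t)=-\int_s^te^{-HA(r,t)}\,\hat\eta_r\,\Sigma^{1/2}dW_r .$$

Given $B$, the vector $X(s,t)$ is centered Gaussian. The following comparison is proved in Appendix G.1.

**Lemma G.1.** *Let $k=\lfloor T^{3/5}\rfloor$. For real $T/\log T\le s\le t-1\le T-1$, put $n=t-s$ and $h=T^{-2/3}+\sup_{[s,t]}\hat\eta$. Uniformly over such $s$ and $t$,*

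$$\|x_{\lfloor t\rfloor}-X(s,t)\|\le Ce^{-\mu A(s,t)}+\tilde O(E),$$

*where*

$$E=nh^2+n^{1/2}h^{3/2}+nT^{-3/4}h^{1/2}+\frac{\sqrt{nk}}T+\Big(1+\frac nk\Big)\big(hT^{1/5}+T^{-3/4}k^{1/2}\big).$$

Let $\tau_T$ be the last zero of $B$ in $[0,T]$. We use the classical decomposition at this time [RY99, Chapter XII; Imh84]:

- The ratio $\tau_T/T$ has the arcsine law.
- Given $\tau_T$ and the later path, $B$ on $[0,\tau_T]$ is a Brownian bridge.
- Rescaled to unit length, $|B|$ on $[\tau_T,T]$ is a Brownian meander independent of $\tau_T$. Its law is absolutely continuous with respect to that of the three-dimensional Bessel process.

Bridges are reversible, so for each $T$ we may write

$$B_{\tau_T-r}=\bar B_r-\frac r{\tau_T}\bar B_{\tau_T}\qquad(0\le r\le\tau_T), \tag{11}$$

where $\bar B$ is a Brownian motion independent of $\tau_T$ and the later path. Fix $\epsilon_0=10^{-3}$.

**Step 1: Locating the last stall.** Let $\gamma$ be the last $t\le T$ at which exactly one of $N_{t-1},N_t$ is positive. We claim that $|\gamma-\tau_T|\le k+2$ with high probability.

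The infimum of the Bessel process after time $y$ is distributed as $\sqrt y$ times a positive random variable. Since $\sqrt k\gg T^{0.28}$, with high probability $|B|\ge T^{0.28}$ on $[\tau_T+k,T]$. By (11), with high probability $B$ takes both values $\pm T^{0.28}$ on $[\tau_T-k,\tau_T]$. The claim now follows from $N_t=vB_t+\tilde O(t^{1/4})$.

The iterate does not move at a stall, so $\hat x_T=x_\gamma$. For $r$ within $k+2$ of $\tau_T$, Lemmas 3.3, A.2(a) and 3.1 give $\eta_r=\tilde O(T^{-7/10})$ and $\|x_r\|=\tilde O(T^{-1/3})$. Sum the updates, using Lemma A.1 for the noise. With high probability,

$$\|\hat x_T-x_{\lfloor\tau_T\rfloor}\|=\tilde O\big(kT^{-7/10}T^{-1/3}+\sqrt k\,T^{-7/10}\big)=\tilde O(T^{-2/5}). \tag{12}$$

**Step 2: The stalled iterate.** Let $n=T^{2/3+\epsilon_0}$ and $M=(\tau_T/\kappa)^{2/3}$. Given $\tau_T$, the process $\beta^T_y=M^{-1/2}\bar B_{My}$ is a standard Brownian motion. By (11), uniformly in $0\le y\le n/M$,

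$$\phi(y):=M\hat\eta_{\tau_T-My}=\frac{\tau_T}{\tau_T-My}\Big(\beta^T_y-\frac{y\sqrt M}{\tau_T}\bar B_{\tau_T}\Big)^+=(\beta_y^T)^++O_{\mathbb Q}(T^{-1/7}). \tag{13}$$

Hence $A(\tau_T-n,\tau_T)=\int_0^{n/M}\phi\ge T^{\epsilon_0/2}$ with high probability.

Apply Lemma G.1 on $[\tau_T-n,\tau_T]$. By Lemma A.2(a), $h=\tilde O(T^{-2/3+\epsilon_0/2})$. Up to an additive $2\epsilon_0$, the six terms of $E$ have exponents

$$-\tfrac23,\quad-\tfrac23,\quad-\tfrac5{12},\quad-\tfrac{11}{30},\quad-\tfrac25,\quad-\tfrac{23}{60}.$$

So $E=\tilde O(T^{-0.36})$. With (12), this gives

$$T^{1/3}\hat x_T=T^{1/3}X(\tau_T-n,\tau_T)+o_{\mathbb Q}(1).$$

Given $B$, the covariance of $T^{1/3}X(\tau_T-n,\tau_T)$ is

$$\Big(\frac{\kappa T}{\tau_T}\Big)^{2/3}\int_0^{n/M}\phi(y)^2\,e^{-H\int_0^y\phi}\,\Sigma\,e^{-H\int_0^y\phi}\,dy. \tag{14}$$

By (13), replacing $\phi$ with $(\beta^T)^+$ changes the integral by $O_{\mathbb Q}(T^{-1/7+4\epsilon_0})$. The resulting integral depends only on $\tau_T$ and $\bar B|_{[0,n]}$. Given $\tau_T$, it has the law of the integral defining $\mathcal C$, truncated at $n/M$. This truncation point tends to infinity in probability.

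Let $B^T=(T^{-1/2}B_{Ts})_{s\le1}$. Replacing $\bar B_r$ with $\bar B_{\max(r,n)}-\bar B_n$ in (11) changes $B^T$ uniformly by $O_{\mathbb Q}(\sqrt{n/T})$. Given $\tau_T$, the modified path is independent of $\bar B|_{[0,n]}$. Therefore $B^T$ and (14) converge jointly in law to $B$ and $(\kappa/\tau)^{2/3}\mathcal C$, with $\mathcal C$ independent of $B$.

**Step 3: The moving iterate.** Let $n'=T^{1/2+\epsilon_0}$. On $\{B_T>0\}$, we have $\hat\eta_r=\hat\eta_T(1+o_{\mathbb Q}(1))$ uniformly on $[T-n',T]$. On this event, $A(T-n',T)\ge T^{\epsilon_0/2}$ with high probability.

Apply Lemma G.1 with $h=\tilde O(T^{-1/2})$. Every term of $E$ is $\tilde O(T^{-3/10})$, so

$$T^{1/4}x_T=T^{1/4}X(T-n',T)+o_{\mathbb Q}(1).$$

The same relation holds on $\{B_T<0\}$. There, with high probability, $X(T-n',T)=0$ and $\eta_T=0$, and Lemma 3.1 gives $\|x_T\|=\tilde O(T^{-1/3})$.

The substitution $y=A(r,T)$ shows that, given $B$, the covariance of $T^{1/4}X(T-n',T)$ is $\kappa(B_1^T)^+\Lambda+o_{\mathbb Q}(1)$.

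**Step 4: Joint convergence.** With high probability, the windows in Steps 2 and 3 are disjoint. The two Gaussian vectors are then independent given $B$. It follows that

$$\big(B_1^T,\ T^{1/4}X(T-n',T),\ T^{1/3}X(\tau_T-n,\tau_T)\big)$$

has the stated limit under $\mathbb Q$. With high probability, this vector is determined by the paths of $B$ and $W$ after time $\sqrt T$. Lemma D.1 gives the same limit under $\mathbb P^*$.

The approximations in Steps 1–3 also hold in $\mathbb P^*$-probability, by absolute continuity. Finally, $N_T/(v\sqrt T)-B^T_1\to0$ by Lemma 3.3. This proves the limit law.

**Step 5: The mean of $\mathcal C$.** We use the classical link between Brownian areas and the Airy equation; see [PW96]. In the eigenbasis of $H$, $\mathbb E[\mathcal C_{ij}]=\Sigma_{ij}I(\mu_i+\mu_j)$, where

$$I(q)=\mathbb E\int_0^\infty(\beta_y^+)^2e^{-q\int_0^y\beta^+}dy=\int_0^\infty z^2G(0,z)\,dz .$$

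Here $G$ is the Green function of Brownian motion killed at rate $qz^+$.

Let $a=(2q)^{1/3}$ and consider the equation $\frac12\varphi''=qz^+\varphi$. The solution bounded at $-\infty$ is constant on $z\le0$. The solution bounded at $+\infty$ is proportional to $\mathrm{Ai}(az)$ on $z\ge0$. The Wronskian formula gives

$$G(0,z)=\frac{2\,\mathrm{Ai}(az)}{a\,|\mathrm{Ai}'(0)|}\qquad(z\ge0).$$

Since $\int_0^\infty z^2\mathrm{Ai}(z)\,dz=\int_0^\infty z\,\mathrm{Ai}''(z)\,dz=\mathrm{Ai}(0)$, we get $I(q)=2\,\mathrm{Ai}(0)/(a^4|\mathrm{Ai}'(0)|)$. This is the stated formula. ∎

### G.1 Proof of Lemma G.1

For $r\ge1$, define

$$J_r=\int_1^r\hat\eta_q\Sigma^{1/2}dW_q,\qquad R_r=x_{\lfloor r\rfloor}+\int_1^r\hat\eta_qHx_{\lfloor q\rfloor}\,dq+J_r .$$

The difference $y_r=x_{\lfloor r\rfloor}-X(s,r)$ satisfies $dy_r=-\hat\eta_rHy_r\,dr+dR_r$. Pathwise integration by parts gives

$$y_t=e^{-HA(s,t)}(y_s+R_t-R_s)+\int_s^t\hat\eta_rHe^{-HA(r,t)}(R_t-R_r)\,dr .$$

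It therefore suffices to show that the oscillation of $R$ on $[s,t]$ is $\tilde O(E)$.

Let $\underline r=k\lfloor r/k\rfloor$. Lemmas 3.1, 3.3 and A.2(a) give, uniformly on $[s-1,t+1]$,

$$|\eta_{\lfloor r\rfloor}-\eta_{\underline r}|+|\hat\eta_r-\hat\eta_{\underline r}|=\tilde O(\sqrt k/T),\qquad\hat\eta_r+\eta_{\lfloor r\rfloor}+\eta_{\underline r}+\|x_{\lfloor r\rfloor}\|^2=\tilde O(h).$$

Given $B$, each coordinate of $J$ is a deterministic time change of a Brownian motion. By the maximal inequality and a union bound, $R$ oscillates by $\tilde O(h)$ on unit intervals. So we may restrict attention to integers $p<q$ in $[s,t]$. For these,

$$\begin{aligned}R_q-R_p={}&-\sum_{r=p}^{q-1}\eta_r(\nabla F(x_r)-Hx_r)-\sum_{r=p}^{q-1}\eta_r(e_r-\zeta_r)\\&+\int_p^q(\hat\eta_r-\eta_{\lfloor r\rfloor})Hx_{\lfloor r\rfloor}\,dr-\Big(\sum_{r=p}^{q-1}\eta_r\zeta_r-(J_q-J_p)\Big).\end{aligned}$$

The first term is $\tilde O(nh^2)$, because the Hessian is locally Lipschitz. The second is a martingale sum with $\|e_r-\zeta_r\|\le C\|x_r\|$, so Lemma A.1 bounds it by $\tilde O(n^{1/2}h^{3/2})$. Here and below we apply that lemma under $\mathbb P$, which has the same null sets as $\mathbb Q$. The third term is $\tilde O(nT^{-3/4}h^{1/2})$, by Lemma 3.3.

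The last bracket is the sum of four terms:

1. The sum $\sum(\eta_r-\eta_{\underline r})\zeta_r$ is $\tilde O(\sqrt{nk}/T)$, by Lemma A.1.
2. The difference $\sum\eta_{\underline r}\zeta_r-\int\eta_{\underline r}\Sigma^{1/2}dW_r$ involves at most $2+n/k$ blocks on which $\eta_{\underline r}$ is constant. By Lemma 3.3, each block contributes $\tilde O(hT^{1/5})$.
3. The integral $\int(\eta_{\underline r}-\hat\eta_{\underline r})\Sigma^{1/2}dW_r$ involves the same blocks. By Lemmas 3.3 and A.2(a), each contributes $\tilde O(T^{-3/4}\sqrt k)$.
4. The integral $\int(\hat\eta_{\underline r}-\hat\eta_r)\Sigma^{1/2}dW_r$ is Gaussian given $B$, with variance $\tilde O(nk/T^2)$. A union bound over $p,q\le T$ and Borel–Cantelli bound it by $\tilde O(\sqrt{nk}/T)$.

The integrals in items 2 and 3 are finite sums of increments of $W$, so they require no adaptedness. Adding all the bounds gives $\tilde O(E)$. ∎
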